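# The cost of the Itô correction in a mixed fractional Black-Scholes model with random effects: minimax risk and optimal sampling step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the distribution function $F$ of the random effects in a mixed fractional Black-Scholes model can be estimated from $N$ subjects observed at times $h,2h,\dots,nh$, when the estimator and the common step $h$ are both chosen freely. The noise parameters are unknown and range over a compact box whose largest Hurst index is $H_+\in(\frac12,1)$. The effects lie in $[-1,1]$, where $|F''|\le L$ for some $L>1$, and the loss is the uniform norm. A long step reveals the drifts of the log-prices, but it hides the Brownian volatility that is needed to undo the Itô correction. We prove that the minimax risk under the best step has order $\log\log N/\log N$ for $n\le3$, and order
$$N^{-1/2}+(Nn^{4H_+-1})^{H_+-1}(\log N)^{1-2H_+}$$
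uniformly in $n\ge4$. The rate $N^{-1/2}$ therefore requires polynomially many equidistant observations per subject, although two unequally spaced observations attain it. For fixed $n\ge4$ and densities vanishing at $\pm1$, we obtain the exact asymptotic risk and the exact optimal step. The order of this step, $\sqrt N/\log N$, does not depend on the Hurst index.

**Keywords:** random effects; mixed fractional Brownian motion; minimax lower bound; sampling step; deconvolution.

## 1 Introduction

Mixed fractional Brownian motion (mfBm) is the sum of a Brownian motion and an independent fractional Brownian motion [6]. When the Hurst index exceeds $\frac12$, the first component dominates over short intervals and the second over long ones. What a discrete record reveals about either component thus depends on the sampling step. For a single trajectory, consistent estimators in the presence of a trend are given in [16]. Recent work treats local asymptotic normality at high frequency [4] and inference on the drift with unknown Hurst indices [2].

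Random effects describe populations of trajectories whose drifts differ from one subject to another. For ordinary diffusions, their law was estimated nonparametrically in [7]. Chebli, Fathallah and Slaoui [5] consider the model
$$dX^i_t=\phi_iX^i_t\,dt+X^i_t\,d(\sigma B^i_t+\gamma B^{H,i}_t),\qquad X^i_0=1,\quad i=1,\dots,N.$$
The Brownian motions $B^i$, the fractional Brownian motions $B^{H,i}$ and the effects $\phi_i\sim F$ are all independent, and $\Theta=(H,\gamma^2,\sigma^2)$ is unknown. As in [5], the equation means that
$$Y^i_t:=\log X^i_t=\theta_it+\sigma B^i_t+\gamma B^{H,i}_t,\qquad \theta_i=\phi_i-\tfrac12\sigma^2.\tag{1.1}$$
We observe $Y^i_h,\dots,Y^i_{nh}$ for every $i$.

The estimator of $F$ in [5] interpolates the empirical distribution function of $\widehat\theta_i+\frac12\widehat\sigma^2$. For a fixed step, $H<\frac34$ and $n=N^2$, the authors state a uniform error of order $\log N/\sqrt N$. They also note that the error in $\widehat\sigma^2$ is shared by all the estimated effects. That remark is our starting point. One might hope to replace many observations by a few widely spaced ones, since the accuracy of $\widehat\theta_i$ depends only on the horizon $nh$. We show that the shared error limits this trade for every estimator.

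The closest earlier results concern deconvolution.

- For a fixed Gaussian noise, the optimal rates are logarithmic [8, 10]. Sharp constants with dominating bias were found in [3] for supersmooth densities.
- Vanishing noise is studied in [11, 14], and lower bounds for quantiles are given in [22]. Lee and Kennedy [17] obtain minimax rates for smooth populations of binomial parameters.
- An unknown noise variance is considered in [18]. Kotekal [15] proved that, for bounded means, this variance can be estimated at the rate $\log\log N/\log N$ and no faster.

In these works the noise parameters do not translate the law to be estimated, so less noise is always better. To our knowledge, no minimax lower bound for $F$ has been published for (1.1), and the choice of $h$ has not been studied.

Our main contribution is the order of the minimax risk under the best step, for every $n$ (Theorem 2). It is logarithmic up to three observations and polynomial from the fourth on. For fixed $n\ge4$ and densities vanishing at $\pm1$, we also show that the volatility error and the deconvolution error add exactly. This gives the minimax constant and the optimal step (Theorem 3).

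Several tools are borrowed. We use moment matching as in [15, 23], boundary reflection [19], and the link between uniform risk and optimal recovery [9]. No result of [5] is used in the proofs.

Section 2 contains the preliminaries and assumptions. Section 3 states the results, first for the parameters and then for $F$. Section 4 evaluates the exponents, and Section 5 concludes. The proofs are in Section 6, and the classical theorems that they use are stated in the Appendix.

## 2 Preliminaries, notations and assumptions

### 2.1 mfBm on a regular grid

Let $G$ be the distribution function of $\theta_i$, so that $F(x)=G(x-\sigma^2/2)$. The vector of the $n$ increments of subject $i$ is
$$\Delta Y^i=\theta_ih\mathbf 1+\xi^i,\qquad \xi^i\sim\mathcal N(0,\Gamma),\qquad \Gamma=aI+bR_H,$$
where $a=\sigma^2h$ and $b=\gamma^2h^{2H}$. The matrix $R_H$ has entries $\rho_H(j-k)$, with $\rho_H(l)=\frac12(|l+1|^{2H}-2|l|^{2H}+|l-1|^{2H})$. The entries of the leading $k\times k$ block of $\Gamma$ add up to $ak+bk^{2H}$. These sums, for $k\le n$, determine the Toeplitz matrix $\Gamma$.

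Write $\mathcal N_s$ for the centered normal law with variance $s$. For known $\Theta$, the generalized least squares estimator of $\theta_i$ has law
$$G*\mathcal N_{\tau_\Theta^2},\qquad \tau_\Theta^2=(h^2\,\mathbf 1^\top\Gamma^{-1}\mathbf 1)^{-1}.\tag{2.1}$$
It is sufficient for $G$, because the residual vector is independent of it and has a law that does not involve $G$.

Let $P$ be an $(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to $\mathbf 1$. The contrasts $U^i=P\Delta Y^i$ are centered Gaussian vectors with covariance
$$\Omega(\vartheta)=aI+bPR_HP^\top,\qquad \vartheta=(a,b,H).$$
Their Fisher information is $\mathcal I(\vartheta)_{jk}=\frac12\operatorname{tr}(\Omega^{-1}\partial_j\Omega\,\Omega^{-1}\partial_k\Omega)$.

### 2.2 Approximation of a distribution function using band-limited kernels

A *kernel* is an even real Schwartz function $K$ with integral one whose Fourier transform $K^*$ is supported in $[-1,1]$. Put $K_\omega(x)=\omega K(\omega x)$. For real $\lambda$, let $k_\lambda$ have Fourier transform $K^*(\xi)e^{\lambda\xi^2/2}$, and let $J_\lambda(v)=\int_{-\infty}^vk_\lambda$.

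Given a sample $Z_1,\dots,Z_{N'}$ from $G*\mathcal N_{\tau^2}$ and an approximation $\widehat\tau$ of $\tau$, the usual deconvolution estimator is
$$\widehat G(y)=\frac1{N'}\sum_{i=1}^{N'}J_\Lambda\big(\omega(y-Z_i)\big),\qquad \Lambda=\widehat\tau^2\omega^2.\tag{2.2}$$
Jumps of the density at $\pm1$ will be handled by the reflection
$$(\mathcal TV)(x)=V(x)-V(-2-x)+1-V(2-x).$$

### 2.3 Notation and assumptions

**Assumptions.**

- **(A1)** $\Theta\in\mathcal K=[H_-,H_+]\times[\gamma_-^2,\gamma_+^2]\times[\sigma_-^2,\sigma_+^2]$, where $\frac12<H_-<H_+<1$, $0<\gamma_-<\gamma_+$ and $0<\sigma_-<\sigma_+$.
- **(A2)** $F$ belongs to the class $\mathcal F$ of distribution functions with $F(-1)=0$ and $F(1)=1$ that are $C^2$ on $[-1,1]$, with density $f$ satisfying $|f'|\le L$ there. Here $L>1$.

We denote by $\mathcal F_0$ the subclass where $f(-1)=f(1)=0$.

**Comments on the assumptions.** Assumption (A1) allows Hurst indices above $\frac34$. Assumption (A2) is the smoothness condition of [5] with an explicit bound. The inequality $L>1$ ensures that some members of $\mathcal F$ can be translated without leaving $\mathcal F$.

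The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are suprema over $[-1,1]$ and $\mathbb R$. Define
$$\mathcal R_N(n,h)=\inf_{\widehat F}\ \sup_{\Theta\in\mathcal K,\,F\in\mathcal F}\mathbb E\|\widehat F-F\|,\qquad \mathcal R_N(n)=\inf_{h>0}\mathcal R_N(n,h).$$
Define $\mathcal R_N^0(n,h)$ and $\mathcal R_N^0(n)$ likewise, with $\mathcal F_0$ in place of $\mathcal F$. All four quantities are nonincreasing in $n$, and $\mathcal R^0_N\le\mathcal R_N$.

Positive constants $c,C$ depend only on $\mathcal K$, on $L$ and on quantities declared fixed. Inequalities are asserted for $N$ larger than such a constant, and $\asymp$ means equality up to such constants. Estimators of $F$ and $\sigma^2$ are finally truncated to $[0,1]$ and $[\sigma_-^2,\sigma_+^2]$. They take an arbitrary value there whenever their formula is undefined. We write $d_{\rm TV}$ for total variation and $d_{\rm He}^2=\int(\sqrt p-\sqrt q)^2$.

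## 3 Estimation procedure and lower bounds

Assumptions (A1) and (A2) are in force throughout.

### 3.1 Estimation of model parameters

For $n\ge4$ and $j=1,2,3$, set
$$S_j=\frac1{2N(n-j)}\sum_{i=1}^N\sum_{k=1}^{n-j}(\Delta Y^i_{k+j}-\Delta Y^i_k)^2 .$$
These statistics do not involve the random effects, and $\mathbb ES_j=\Psi_j(\vartheta):=a+b(1-\rho_H(j))$.

**Lemma 1.** *The map $\Psi$ is a diffeomorphism from $\mathbb R\times(0,\infty)\times(\frac12,1)$ onto an open subset of $\mathbb R^3$. If $n\ge4$ and $\Omega(\vartheta)$ is positive definite, then $\mathcal I(\vartheta)$ is invertible.*

Put $\widehat\vartheta=(\widehat a,\widehat b,\widehat H)=\Psi^{-1}(S)$ and $\widehat\sigma^2=\widehat a/h$. Let $\check\vartheta$ be obtained from $\widehat\vartheta$ by one Fisher scoring step for the likelihood of the contrasts, and put $\check\sigma^2=\check a/h$. We shall use the two positive continuous functions
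$$v_n(H)=\big(\mathcal I(0,1,H)^{-1}\big)_{11},\qquad s_n(H)=(\mathbf 1^\top R_H^{-1}\mathbf 1)^{-1}.$$

**Proposition 1.** *Let $n\ge4$ and $h\ge1$. The following hold uniformly in $\Theta\in\mathcal K$.*

1. *With probability at least $1-CN^{-2/3}$,*
$$|\widehat a-a|/b+|\widehat b-b|/b+|\widehat H-H|\le n^{-1/2}N^{-1/3}.$$
2. *$\mathbb E|\widehat\sigma^2-\sigma^2|\le Ch^{2H-1}/\sqrt{nN}$.*
3. *If $n$ is fixed and $h,N\to\infty$, then*
$$\mathbb E|\check\sigma^2-\sigma^2|\le(1+o(1))\,\gamma^2h^{2H-1}\sqrt{2v_n(H)/(\pi N)}.$$

### 3.2 Minimax estimation of the random effects distribution function

We begin with a prescribed step.

**Theorem 1.** *Fix $\alpha>0$ and put*
$$\varrho_N(n,h)=\frac1{\sqrt N}+\min\Big\{1,\frac{h^{2H_+-1}}{\sqrt{nN}}\Big\}+\frac{\max(nh,N^\alpha)^{2H_+-2}}{\log N}.$$

1. *For all $n\ge1$ and $h>0$, we have $\mathcal R_N^0(n,h)\ge c\,\varrho_N(n,h)$.*
2. *If $n\ge4$, $h\ge1$ and $nh\ge N^\alpha$, then $\mathcal R_N(n,h)\le C\varrho_N(n,h)$.*

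The first term is the sampling error, and the third is a deconvolution error of a familiar kind. The second comes from the Itô correction and increases with $h$. It would remain even if every $\theta_i$ were revealed to the statistician.

The next theorem gives the best possible compromise.

**Theorem 2.**

1. *For $n\in\{1,2,3\}$,*
$$\mathcal R^0_N(n)\asymp\mathcal R_N(n)\asymp\frac{\log\log N}{\log N}.$$
2. *Uniformly in $n\ge4$,*
$$\mathcal R^0_N(n)\asymp\mathcal R_N(n)\asymp N^{-1/2}+(Nn^{4H_+-1})^{H_+-1}(\log N)^{1-2H_+}.$$

*Consequently, $\mathcal R_N(n_N)=O(N^{-1/2})$ if and only if $\liminf n_N/n_{\rm crit}>0$, where*
$$n_{\rm crit}=\Big(\frac{\sqrt N}{\log N}\Big)^{\frac{2H_+-1}{(4H_+-1)(1-H_+)}}.$$

**Remark 1.** For fixed $n\ge4$ the rate is $N^{H_+-1}$, up to a logarithm. This is the rate for the mean of $N$ consecutive terms of a long-memory sequence, although the $N$ subjects here are independent.

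To state the exact constants, put
$$A_n(H)=\sqrt{\frac{Lv_n(H)}{2\pi}},\qquad D_n(H)=\frac{\pi^2Ls_n(H)}{4(3H-1)},$$
$$\psi_N(H,\gamma,\kappa)=\gamma^2\big(A_n(H)\kappa^{2H-1}+D_n(H)\kappa^{2H-2}\big)N^{H-1}(\log N)^{1-2H}.$$

**Theorem 3.** *Fix $n\ge4$.*

1. *If $h\sim\kappa\sqrt N/\log N$ with $0<\kappa<\infty$, there is an estimator such that, uniformly in $\Theta\in\mathcal K$ and $F\in\mathcal F_0$,*
$$\mathbb E\|\widehat F-F\|\le(1+o(1))\,\psi_N(H,\gamma,\kappa).$$
2. *For the same steps, $\mathcal R_N^0(n,h)\sim\psi_N(H_+,\gamma_+,\kappa)$.*
3. *With $A=A_n(H_+)$ and $D=D_n(H_+)$,*
$$\mathcal R_N^0(n)\sim\gamma_+^2\Big(\frac{A}{2-2H_+}\Big)^{2-2H_+}\Big(\frac{D}{2H_+-1}\Big)^{2H_+-1}N^{H_+-1}(\log N)^{1-2H_+}.$$
*Moreover, $\mathcal R^0_N(n,h_N)\sim\mathcal R^0_N(n)$ if and only if*
$$h_N\sim\frac{(2-2H_+)D}{(2H_+-1)A}\,\frac{\sqrt N}{\log N}.$$

Our last result shows that the obstruction needs both the regular grid and the unknown volatility.

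**Proposition 2.** *Suppose that each subject is observed only at the times $t_1=N^{-1/(4H_--2)}$ and $t_2=N^{1/(2-2H_+)}$. Then some estimator has risk at most $CN^{-1/2}$ on $\mathcal K\times\mathcal F$. If $\sigma^2$ is known, the observation at $t_2$ alone suffices.*

## 4 Numerical illustration

The table evaluates the exponents in Theorems 1 and 2, with logarithmic factors omitted.

| $H_+$ | Best risk for fixed $n\ge4$ | $n$ needed for $N^{-1/2}$ with $h=1$ | $n$ needed with the best $h$ |
|---|---|---|---|
| $0.6$ | $N^{-0.4}$ | $N^{5/8}$ | $N^{5/28}$ |
| $0.7$ | $N^{-0.3}$ | $N^{5/6}$ | $N^{10/27}$ |
| $0.75$ | $N^{-0.25}$ | $N$ | $N^{1/2}$ |
| $0.9$ | $N^{-0.1}$ | $N^{5/2}$ | $N^{20/13}$ |

These values show how far the conditions $n=N^2$ and $H<\frac34$ of [5] can be relaxed. For $H_+=\frac34$, the number $N^2$ can be reduced to order $\sqrt N/\log N$ and no further.

Conversely, keep $n=N^2$. With $h=1$, the rate $N^{-1/2}$ is attainable exactly when $H_+\le\frac78$. With the best step, it is attainable exactly when
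$$H_+\le\frac{9+\sqrt{33}}{16}\approx0.92.$$
Above this value, every estimator loses a power of $N$ at every step.

## 5 Conclusion

On a common regular grid, the drifts of the log-prices call for a long step and the Itô correction calls for a short one. Under (A1) and (A2), we have found the order of the resulting minimax risk for every $n$.

The exact constant is proved only for fixed $n\ge4$ and for $\mathcal F_0$. Growing $n$ and densities with boundary jumps remain open at that level of precision. We have placed no limit on the horizon $nh$, so the lower bounds also hold under any such limit.

## 6 Proofs of main results

### 6.1 Proof of Lemma 1

Suppose that $\Psi(a,b,H)=\Psi(a',b',H')$. The two $4\times4$ matrices $\Gamma$ then differ by $t\mathbf 1\mathbf 1^\top$ for some real $t$. Summing over leading blocks gives
$$(a-a')k+bk^{2H}-b'k^{2H'}-tk^2=0,\qquad k=1,2,3,4.$$
Theorem A.1, in the variable $\log k$, forces $H=H'$, $b=b'$ and $a=a'$.

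Similarly, a vector $(\dot a,\dot b,\dot H)$ in the kernel of the Jacobian satisfies
$$\dot ak+(\dot b+2b\dot H\log k)k^{2H}-tk^2=0$$
at the same four points, for some $t$. It is therefore zero, and $\Psi$ is an injective local diffeomorphism.

Finally, $\Psi$ is a linear function of $\Omega$ when $n\ge4$. Hence the three matrices $\partial_j\Omega$ are linearly independent, and their Gram matrix $\mathcal I$ is invertible. ∎

### 6.2 Proof of Proposition 1

Since $h\ge1$, we have $0\le a\le Cb$. The Gaussian sequence $(\Delta Y^i_{k+j}-\Delta Y^i_k)_k$ thus has autocovariances $O(b(1+|l|)^{2H-4})$, which are square summable. As $n-j\ge n/4$, this gives $\operatorname{Var}S_j\le Cb^2/(nN)$. The fourth moment of a centered Gaussian quadratic form is at most a universal constant times its squared variance. Therefore
$$\mathbb E|S-\mathbb ES|^4\le Cb^4(nN)^{-2}.$$

The map $\Psi$ is homogeneous in $(a,b)$, and $(a/b,1,H)$ stays in a compact subset of its domain. By Lemma 1, on the event $|S-\mathbb ES|\le cb$ the left side of assertion 1 is at most $C|S-\mathbb ES|/b$. Markov's inequality proves assertion 1. The complementary event has probability $O(1/(nN))$, and $b/h=\gamma^2h^{2H-1}\ge c$. This proves assertion 2.

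For assertion 3, put $\widehat\Omega=N^{-1}\sum_iU^iU^{i\top}$ and $\Xi_\vartheta(E)_j=\frac12\operatorname{tr}(\Omega^{-1}\partial_j\Omega\,\Omega^{-1}E)$. Then
$$\check\vartheta=\widehat\vartheta+\mathcal I(\widehat\vartheta)^{-1}\,\Xi_{\widehat\vartheta}\big(\widehat\Omega-\Omega(\widehat\vartheta)\big).$$
Both estimators are scale equivariant. We may therefore divide the data by $\sqrt b$ and work at $\vartheta=(a/b,1,H)$, where $a/b\to0$ uniformly.

Near $\Omega$, the estimator $\widehat\vartheta$ is a smooth function of $\widehat\Omega$. Also, $\Xi_\vartheta(\partial_k\Omega)$ is the $k$th column of $\mathcal I(\vartheta)$. Outside an event of probability $O(1/N)$, Taylor's formula thus gives
$$\check\vartheta-\vartheta=\mathcal I(\vartheta)^{-1}\Xi_\vartheta(\widehat\Omega-\Omega)+O(|\widehat\Omega-\Omega|^2).$$
The first coordinate of the linear term is an average of centered i.i.d. variables with variance $v_n(H)+o(1)$ and bounded fourth moments. Its mean absolute value is $(1+o(1))\sqrt{2v_n(H)/(\pi N)}$, uniformly. The remainder has mean $O(1/N)$. Multiplying by $b/h$ completes the proof. ∎

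### 6.3 Four auxiliary lemmas

The first lemma is classical; see [1].

**Lemma 2.** *For all $n$, $h$ and $\Theta\in\mathcal K$, we have $R_H\ge cI$ and $\tau_\Theta^2\ge c(nh)^{2H-2}$.*

*Proof.* The spectral density of $\rho_H$ is $c_H(1-\cos\lambda)\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-1-2H}$. It is at least $c|\lambda|^{1-2H}$ on $[-\pi,\pi]$, which gives the first bound. For $w\in\mathbb R^n$, Parseval's identity and the Cauchy-Schwarz inequality give
$$(\mathbf 1^\top w)^2\le C\,w^\top R_Hw\int_{-\pi}^\pi\min(n,|\lambda|^{-1})^2|\lambda|^{2H-1}d\lambda\le Cn^{2-2H}\,w^\top R_Hw.$$
Hence $\mathbf 1^\top R_H^{-1}\mathbf 1\le Cn^{2-2H}$. Now use $\Gamma\ge bR_H$. ∎

**Lemma 3.**

1. *If $F\in\mathcal F$ and $\nu$ is a symmetric finite signed measure of mass one, then $\|\mathcal T(F*\nu)-F\|\le C\int v^2\,d|\nu|(v)$.*
2. *For each $\varepsilon>0$ there is a kernel $K$ such that, for every $\omega>0$ and every bounded $V$ with Lipschitz derivative,*
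$$\|V-V*K_\omega\|_\infty\le(1+\varepsilon)\frac{\pi^2}{8\omega^2}\|V''\|_\infty.$$

*Proof.* The function $\mathcal TF$ is bounded, equals $F$ on $[-1,1]$, and has an $L$-Lipschitz derivative on $(-3,3)$. Thus $|\mathcal TF(x+v)-F(x)-vf(x)|\le Cv^2$ for $|x|\le1$ and all real $v$. Since $\mathcal T(F*\nu)=(\mathcal TF)*\nu$, integration against $\nu$ proves assertion 1.

For assertion 2, scaling reduces the claim to $\omega=1$. Let $\mathcal W$ be the space of real Schwartz functions with spectrum in $[-1,1]$. Choose a kernel $K_0$ with $K_0^*=1$ near zero, and define $E$ by $E^*(\xi)=(K_0^*(\xi)-1)/\xi^2$. Then $E$ is even and integrable, and $E''=\delta_0-K_0$.

Suppose that $g\in L^\infty$ annihilates $\mathcal W$. Then $E*g$ is bounded, its spectrum avoids $(-1,1)$, and its second derivative is $g$. Theorem A.2 yields $|\int Eg|\le\frac{\pi^2}8\|g\|_\infty$. By the Hahn-Banach theorem, some $W\in\mathcal W$ satisfies $\|E+W\|_1\le(1+\varepsilon)\pi^2/8$. After symmetrization, $W$ is even. The kernel $K=K_0-W''$ then satisfies $V-V*K=(E+W)*V''$. ∎

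**Lemma 4.** *Fix a kernel. In (2.2), let $\widehat\tau$ and $\omega$ be nonrandom, and put $d=\widehat\tau^2-\tau^2$. If $1\le\omega\le N'$ and $|d|\omega^2\le1$, then*
$$\mathbb E\sup_{|y|\le3+\sigma_+^2}|\widehat G(y)-G*K_\omega(y)|\le C\Big(\frac1{\sqrt{N'}}+|d|\omega+\frac{(1+\Lambda)^3e^{\Lambda/2}\log N'}{\sqrt{N'\omega}}\Big).\tag{6.1}$$

*Proof.* Put $Q=(1+\Lambda)^3e^{\Lambda/2}$. Three integrations by parts in the Fourier inversion formula give
$$|k_\Lambda(v)|\le\frac{CQ}{(1+|v|)^{3}},\qquad |k_\lambda(v)-K(v)|\le\frac{C|\lambda|}{(1+|v|)^{3}}\quad(|\lambda|\le1).$$
We have $\mathbb E\widehat G=G*(k_{d\omega^2})_\omega$. Since $G$ is Lipschitz and $k_\lambda-K$ has integral zero, $\|\mathbb E\widehat G-G*K_\omega\|_\infty\le C|d|\omega$.

For the centered part, write $J_\Lambda=J_0+(J_\Lambda-J_0)$. The first summand contributes the centered empirical distribution function convolved with $K_\omega$. Its expected supremum is at most $C/\sqrt{N'}$ by Theorem A.3.

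The second summand is bounded by $CQ(1+|v|)^{-2}$ and is $CQ$-Lipschitz. Since $Z_i$ has a bounded density, its value at $\omega(y-Z_i)$ has variance at most $CQ^2/\omega$. Restricting $y$ to a grid of mesh $1/(\omega N')$ costs at most $CQ/N'$. The maximal inequality of Theorem A.3 on this grid gives the last term of (6.1). ∎

The last lemma supplies the alternatives for the lower bounds.

**Lemma 5.** *Fix $\varepsilon\in(0,\frac12]$. There is $F_0\in\mathcal F_0$ whose density $f_0$ is smooth, has compact support in $(-1,1)$, equals a constant $\mu\ge(1-\varepsilon)\sqrt L$ on an interval $[-2r_0,2r_0]$, and satisfies*
$$d_{\rm He}^2\big(F_0,F_0(\cdot-x)\big)\le Cx^2.\tag{6.2}$$
*Let $t,\Lambda>0$ with $\Lambda$ large enough and $t^2\Lambda$ small enough, and put $\omega=\sqrt\Lambda/t$. There is a smooth $u$ supported in $[-r_0,r_0]$ with the following properties.*

1. *$F_0\pm u\in\mathcal F_0$ and $\|u'\|_\infty\le C/\omega$.*
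2. *$\omega^2u(0)$ is a constant not smaller than $(1-\varepsilon)^2\pi^2L/8$, and $u(\pi/\omega)=-(1+O(\Lambda^{-2}))u(0)$.*
3. *For every $\tau\ge t$,*
$$d_{\rm He}^2\big((F_0\pm u)*\mathcal N_{\tau^2},\,F_0*\mathcal N_{\tau^2}\big)\le Ct^3e^{-\Lambda}+Ce^{-c/(t^2\Lambda)}.$$

*Proof.* A symmetric trapezoidal density with slopes $\pm L$ and height $\mu<\sqrt L$ has support of half-length $1/(2\mu)+\mu/(2L)$. This tends to $L^{-1/2}<1$ as $\mu\uparrow\sqrt L$. Mollify such a trapezoid to obtain $f_0$. Nonnegativity implies $(f_0')^2\le2\|f_0''\|_\infty f_0$. Thus $\sqrt{f_0}$ is Lipschitz with compact support, which gives (6.2).

The Euler spline $\frac4\pi\sum_{j\ge0}(-1)^j(2j+1)^{-3}\cos((2j+1)x)$ equals $\pi^2/8$ at zero and has second derivative $-\operatorname{sign}\cos x$. A suitable Fejér mean of it is a trigonometric polynomial $p$, with only odd frequencies, such that $|p''|\le1$ and $p(0)\ge(1-\varepsilon)\pi^2/8$.

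Let $0\le\chi\le1$ be smooth, supported in $[-r_0,r_0]$ and equal to one on $[-r_0/2,r_0/2]$. Put $\ell=t\sqrt\Lambda$ and
$$u_0(x)=(1-\varepsilon)L\omega^{-2}p(\omega x)e^{-x^2/(2\ell^2)},\qquad u=\chi u_0.$$
Since $\omega\ell=\Lambda$, we have $|u'|\le C/\omega$ and $|u''|\le(1-\varepsilon)L(1+C/\Lambda)$. As $f_0$ is constant on the support of $u$, assertion 1 follows. Assertion 2 follows from $p(\pi)=-p(0)$.

Convolution decreases the Hellinger distance, so we may take $\tau=t$ in assertion 3. On $[-2r_0,2r_0]$ we have $f_0*\mathcal N_{t^2}\ge c$. Use $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$ on this interval and $(\sqrt x-\sqrt y)^2\le|x-y|$ outside it. Since $\|u'-u_0'\|_2\le Ce^{-c/\ell^2}$ and $t\le\ell$, the squared distance is at most
$$C\|u_0'*\mathcal N_{t^2}\|_2^2+Ce^{-c/\ell^2}.$$
Let $j\ne0$ run over the finitely many frequencies of $p$. Plancherel's identity and completion of the square give
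$$\|u_0'*\mathcal N_{t^2}\|_2^2\le\frac{C\ell^2}{\omega^4}\sum_j\int\xi^2e^{-\ell^2(\xi-j\omega)^2-t^2\xi^2}d\xi\le\frac{C\ell}{\omega^2}\exp\Big(-\frac{\Lambda}{1+1/\Lambda}\Big)\le Ct^3e^{-\Lambda}.$$
This proves assertion 3. ∎

In the rest of the paper, $\sigma_0^2$ is the midpoint of $[\sigma_-^2,\sigma_+^2]$ and $G_0=F_0(\cdot+\sigma_0^2/2)$. Except in Section 6.6, Lemma 5 is used with $\varepsilon=\frac12$.

### 6.4 Proof of Theorem 1

**Lower bound.** Take $\Theta=(H_+,\gamma_+^2,\sigma_0^2)$. We apply Theorem A.4 once for each term of $\varrho_N$.

For the first term, compare $F_0$ with $F_0(\cdot-cN^{-1/2})$ and use (6.2).

For the second term, keep the law $G_0$ of $\theta_i$ fixed and replace $\sigma_0^2$ by $\sigma_0^2+\delta$, with $\delta>0$ small. This replaces $F_0$ by $F_0(\cdot-\delta/2)\in\mathcal F_0$, which is at distance at least $c\delta$. Even if the $\theta_i$ are revealed, the Kullback-Leibler divergence of the new model from the old one is only
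$$\frac N2\sum_{j=1}^n\big(\lambda_j-\log(1+\lambda_j)\big)\le CNn\,\delta^2h^{2-4H_+}.$$
Here the $\lambda_j$ are the eigenvalues of $\delta h\Gamma^{-1}$, which lie in $[0,C\delta h/b]$ by Lemma 2. It remains to take $\delta=c\min\{1,h^{2H_+-1}/\sqrt{nN}\}$.

For the third term, apply Lemma 5 with $\Lambda=\log N$ and $t^2=c\max(nh,N^\alpha)^{2H_+-2}$. By Lemma 2, $t\le\tau_\Theta$. By sufficiency in (2.1), the squared Hellinger distance between the full samples under $F_0$ and $F_0+u$ is at most
$$Ct^3+CNe^{-c/(t^2\log N)}.$$
This tends to zero uniformly in $n$ and $h$, while $\|u\|\ge ct^2/\log N$.

**Upper bound.** Compute $\widehat\vartheta$ from the first half of the subjects. On the second half use $Z_i=Y^i_{nh}/(nh)$, whose noise variance is
$$\tau^2=(an+bn^{2H})/(nh)^2\le C(nh)^{2H_+-2}.$$
Define $\widehat\tau^2$ by substituting $\widehat\vartheta$ in this formula. Since $\log n/\sqrt n$ is bounded, Proposition 1 gives $|d|\le CN^{-1/3}\tau^2$ outside an event of probability $O(N^{-2/3})$. The loss is at most one, so that event is negligible. On its complement we condition on the first half.

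Put $r=N^{-1/2}+(nh)^{2H_+-2}/\log N$. Then $N^{-1/2}\le r\le2N^{-\alpha'}$ for a fixed $\alpha'>0$. Take any kernel and $\omega^2=c_1/r$, so that $\Lambda\le C_1c_1\log N$. Choose $c_1$ with $C_1c_1<\alpha'/2$. The hypotheses of Lemma 4 hold, and the last term of (6.1) is $O(N^{-1/2})$. The middle term is at most $C\sqrt r\,N^{-1/3}\log N\le Cr$.

Let $\widetilde F(x)=\widehat G(x-\widehat\sigma^2/2)$. The function $G*K_\omega$ is $C$-Lipschitz, so Proposition 1 and the truncation of $\widehat\sigma^2$ show that $\sup_{|x|\le3}|\widetilde F-F*K_\omega|$ has mean at most $C\varrho_N(n,h)$ on the retained event. By Lemma 3, the estimator $\widehat F=\mathcal T\widetilde F$ has the required risk. ∎

### 6.5 Proof of Theorem 2

**The case $n\ge4$.** Put
$$h_0=n^{2H_+-3/2}\frac{\sqrt N}{\log N},\qquad r_n=(Nn^{4H_+-1})^{H_+-1}(\log N)^{1-2H_+}.$$
Then
$$\frac{h_0^{2H_+-1}}{\sqrt{nN}}=\frac{(nh_0)^{2H_+-2}}{\log N}=r_n,\qquad nh_0\ge N^{1/4}.$$
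Apply Theorem 1 with $\alpha=\frac14$. The second term of $\varrho_N$ is at least $r_n$ when $h\ge h_0$, and the third is at least $r_n$ when $h\le h_0$. This proves the lower bound.

The inequality $r_n\ge N^{-1/2}$ is equivalent to $n\le n_{\rm crit}$. It implies $h_0^{2H_+-1}\ge\sqrt n$, hence $h_0\ge1$. In that range Theorem 1 gives the upper bound with $h=h_0$. For $n>n_{\rm crit}$, use $\mathcal R_N(n)\le\mathcal R_N(\lfloor n_{\rm crit}\rfloor)$.

**Lower bound for $n\le3$.** It suffices to treat $n=3$, uniformly in $h>0$. We shall transfer a small Gaussian component from the noise to the random effect.

Let $\Theta_0=(H_0,\gamma_0^2,\sigma_0^2)$ be the center of $\mathcal K$, with associated $a_0,b_0,\Gamma_0$. Consider the system
$$xk+yk^{2H}=k^{2H_0}-\delta k^2,\qquad k=1,2,3,\tag{6.3}$$
which does not involve $h$. By Theorem A.1, its Jacobian in $(x,y,H)$ is invertible at $(0,1,H_0)$. It therefore has a smooth solution $(x(\delta),y(\delta),H(\delta))$ for small $\delta$. Moreover $x'(0)\ne0$. Otherwise $(y'(0)+2H'(0)\log k)k^{2H_0}+k^2$ would have three zeros, contrary to Theorem A.1.

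For a small constant $c_1$, set
$$m=\Big\lceil\frac{2\log N}{\log\log N}\Big\rceil,\qquad t=\frac{c_1}{m\max(1,h)},\qquad\delta=\frac{th^2}{b_0}.$$
Let $\Theta_1$ correspond to $(a_0+b_0x(\delta),\,b_0y(\delta),\,H(\delta))$. We have $\delta\le Cc_1m^{-1}\min(h^{2-2H_0},h^{1-2H_0})$, and therefore
$$\delta(1+|\log h|)\le Cc_1/m.$$
Since $\gamma_1^2=\gamma_0^2\,y(\delta)h^{2H_0-2H(\delta)}$, both $H_1-H_0$ and $\gamma_1^2-\gamma_0^2$ are $O(1/m)$. Also $|\sigma_1^2-\sigma_0^2|\asymp th\le c_1/m$. Thus $\Theta_1\in\mathcal K$.

By (6.3), $\Gamma_1=\Gamma_0-th^2\mathbf 1\mathbf 1^\top$. The pairs $(\Theta_0,G_0)$ and $(\Theta_1,G_0*\mathcal N_t)$ consequently give the same law for the data.

To restore compact support, replace $\mathcal N_t$ by its Gauss quadrature $\nu$ with $m$ nodes. This is a symmetric probability measure on $[-2\sqrt{mt},2\sqrt{mt}]$ with the same moments as $\mathcal N_t$ up to order $2m-1$. Since $mt\le c_1$, the distribution function $F_1$ associated with $(\Theta_1,G_0*\nu)$ lies in $\mathcal F_0$ when $c_1$ is small.

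The means of $F_1$ and $F_0$ differ by $|\sigma_1^2-\sigma_0^2|/2$, and their variances differ by $t$. Both functionals are Lipschitz in $\|\cdot\|$, by integration by parts. Hence
$$\|F_1-F_0\|\ge c\,t\max(1,h)\ge c/m.$$

It remains to compare the laws of the data. Put $\tau=\tau_{\Theta_1}$. Lemma 2 gives $q:=t/\tau^2\le C\delta\le Cc_1/m$. The Hermite expansion of a translated normal density bounds the $L^1$ distance between $\nu*\mathcal N_{\tau^2}$ and $\mathcal N_t*\mathcal N_{\tau^2}$ by
$$\sum_j\frac{|\int v^j\,d(\nu-\mathcal N_t)|}{\tau^j\sqrt{j!}}\le\sum_{l\ge m}\frac{(4lq)^l}{(2l/e)^l}=\sum_{l\ge m}(2eq)^l\le2m^{-m},$$
again for small $c_1$. Here odd moments vanish, and both moments of order $2l\ge2m$ lie in $[0,(4lt)^l]$. Since $Nm^{-m}\to0$, sufficiency and Theorem A.4 give $\mathcal R^0_N(3,h)\ge c/m$.

**Upper bound for $n\le3$.** It suffices to treat $n=1$. Take $h=(\log N)^{-1/(2H_--1)}$ and $m=\lfloor c_1\log N/\log\log N\rfloor$, with a new small constant $c_1$. The variables $Y^i_h/h$ have law $G*\mathcal N_s$, where
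$$s=\sigma^2/h+\gamma^2h^{2H-2}\le(\log N)^C.$$
Choose $(\widehat\Theta,\widehat F)\in\mathcal K\times\mathcal F$ to minimize, up to $1/N$, the largest difference between theoretical and empirical moments of order at most $2m$. A countable dense subset makes this choice measurable.

All moments of order at most $4m$ are bounded by $(\log N)^{Cm}$. With probability at least $1-N^{-1/8}$, the fitted and true moments up to order $2m$ therefore differ by at most $(\log N)^{Cm}N^{-3/8}$. We work on this event and label the two models so that $d=s_2-s_1\ge0$.

Removing $\mathcal N_{s_1}$ acts linearly on these moments, through Hermite polynomials whose coefficients have absolute sum at most $(\log N)^{Cm}$. For small $c_1$, the moments of $G_1$ and $G_2*\mathcal N_d$ up to order $2m$ thus differ by at most $N^{-1/4}$.

Put $M=1+\sigma_+^2/2$. Comparison of the moments of order $2m$ gives $d^m(2m-1)!!\le M^{2m}+1$, so $d\le C/m$. By Taylor's formula, the two characteristic functions differ at $\xi$ by at most
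$$N^{-1/4}(e^{|\xi|}-1)+3(M|\xi|)^{2m}/(2m)!.$$
Theorem A.5 with $T=m/(eM)$ yields $\|G_1-G_2*\mathcal N_d\|_\infty\le C/m$. Moreover,
$$|\sigma_1^2-\sigma_2^2|\le hd+Ch^{2H_--1}\le C/m.$$
It follows that $\|F_1-F_2*\mathcal N_d\|_\infty\le C/m$. Applying $\mathcal T$ and Lemma 3, we obtain $\|F_1-F_2\|\le C/m+Cd\le C/m$. ∎

### 6.6 Proof of Theorem 3

**Upper bound.** Fix $\varepsilon\in(0,\frac12]$ and take the kernel of Lemma 3. Compute $\widehat\vartheta$ from the first half of the subjects, and let $\widehat\Gamma$ be the corresponding covariance matrix. On the second half use (2.2) with
$$w=s_n(\widehat H)R_{\widehat H}^{-1}\mathbf 1,\qquad Z_i=\frac{w^\top\Delta Y^i}h,\qquad \widehat\tau^2=\frac{w^\top\widehat\Gamma w}{h^2},\qquad \omega^2=(1-\varepsilon)\frac{(3\widehat H-1)\log N}{2\widehat\tau^2}.$$
Condition on the first half, on the event of Proposition 1(1). The complement contributes $O(N^{-2/3})$ to the risk. Uniformly in $\Theta$, the true noise variance $\tau^2=w^\top\Gamma w/h^2$ satisfies
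$$\tau^2\sim\gamma^2h^{2H-2}s_n(H),\qquad |d|\le CN^{-1/3}\tau^2,\qquad\omega=N^{(1-H)/2+o(1)}.$$
The three terms of (6.1) are therefore at most
$$CN^{-1/2},\qquad N^{-1/3-(1-H)/2+o(1)},\qquad N^{H-1-\varepsilon(3H-1)/4+o(1)}.$$
Each is $o(\psi_N)$, uniformly in $\Theta$.

For $F\in\mathcal F_0$, the density is $L$-Lipschitz on all of $\mathbb R$. Its graph lies above a triangle of area $\|f\|^2/L$, so $\|f\|\le\sqrt L$. Set $\widehat F(x)=\widehat G(x-\check\sigma^2/2)$, where $\check\sigma^2$ uses all $N$ subjects. Pathwise,
$$\|\widehat F-F\|\le\sup_{|y|\le3+\sigma_+^2}|\widehat G-G*K_\omega|+(1+\varepsilon)\frac{\pi^2L}{8\omega^2}+\frac{\sqrt L}2|\check\sigma^2-\sigma^2|.$$
By Proposition 1(3), the risk is at most
$$(1+o(1))\,\gamma^2\Big(A_n(H)\frac{h^{2H-1}}{\sqrt N}+\frac{1+\varepsilon}{1-\varepsilon}\,D_n(H)\frac{h^{2H-2}}{\log N}\Big).$$
Letting $\varepsilon\to0$ slowly proves assertion 1. By continuity of $A_n$ and $D_n$, we have $\sup_{\mathcal K}\psi_N\sim\psi_N(H_+,\gamma_+,\kappa)$. This gives the upper bound in assertion 2.

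**The alternatives.** We now vary the volatility and the shape of $F$ at the same time. Put
$$H_N=H_+-N^{-1/4},\qquad b_N=(\gamma_+^2-N^{-1/4})h^{2H_N}\sim\gamma_+^2h^{2H_+},\qquad\eta_N=\frac{b_N}{2h\sqrt N}.$$
For fixed $z\in\mathbb R^3$, let $\Theta_z$ correspond to
$$\vartheta_z=\Big(\sigma_0^2h+\frac{b_Nz_1}{\sqrt N},\ b_N\Big(1+\frac{z_2}{\sqrt N}\Big),\ H_N+\frac{z_3}{\sqrt N}\Big).$$
Then $\sigma_z^2=\sigma_0^2+2\eta_Nz_1$, with $\eta_N\to0$, and $\gamma_z^2=\gamma_+^2-N^{-1/4}+O(N^{-1/2}\log N)$. Thus $\Theta_z\in\mathcal K$ for large $N$.

Fix $\varepsilon\in(0,\frac12]$ and apply Lemma 5 with
$$t^2=(1-\varepsilon)\gamma_+^2h^{2H_+-2}s_n(H_+),\qquad\Lambda=(1+\varepsilon)\frac{3H_+-1}2\log N.$$
Write $\beta_N=u(0)$. The numbers $\beta_N$, $\omega^{-2}$ and $\eta_N$ all have order $N^{H_+-1}(\log N)^{1-2H_+}$.

For $s\in\{-1,0,1\}$, let $\mathbb P_{z,s}$ be the law of the data when the parameter is $\Theta_z$ and $\theta_i$ has distribution function $(F_0+su)(\cdot+\sigma_0^2/2)$. The function to be estimated is then
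$$F_{z,s}=(F_0+su)(\cdot-\eta_Nz_1)\in\mathcal F_0.$$

**The two errors add.** Take $x_+=0$ and $x_-=\pi/\omega$. Lemma 5 gives
$$F_{z,s}(x_\pm)=F_0(x_\pm)-\mu\eta_Nz_1\pm s\beta_N+o(\beta_N).$$
Given any estimator $\widehat F$, define statistics $\widehat z$ and $\widehat s$ by the two equations
$$\widehat F(x_\pm)=F_0(x_\pm)-\mu\eta_N\widehat z\pm\widehat s\beta_N.$$
Since $\max(|x+y|,|x-y|)=|x|+|y|$, we obtain
$$\|\widehat F-F_{z,s}\|\ge\mu\eta_N|\widehat z-z_1|+\beta_N|\widehat s-s|-o(\beta_N).\tag{6.4}$$

**The sign $s$ cannot be detected.** For large $N$ we have $t\le\tau_{\Theta_z}$. Also $Nt^3=N^{(3H_+-1)/2+o(1)}=o(e^\Lambda)$, and $t^2\Lambda$ decreases as a power of $N$. By Lemma 5 and sufficiency,
$$d_{\rm TV}(\mathbb P_{z,\pm1},\mathbb P_{z,0})\to0.\tag{6.5}$$
In particular, $\frac12\sum_{s=\pm1}\mathbb E_{z,s}|\widehat s-s|\ge1-o(1)$.

**Only the contrasts carry information on $z$.** The data of subject $i$ are equivalent to the pair $\bar U^i=U^i/\sqrt{b_N}$ and $\widehat\theta_i=Y^i_{nh}/(nh)$. Under $\mathbb P_{z,0}$, Gaussian regression gives
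$$\widehat\theta_i=\theta_i+\frac{\sqrt{b_N}}h\big(\lambda_z^\top\bar U^i+\varsigma_z\zeta_i\big),$$
where $\theta_i\sim G_0$, $\bar U^i$ and $\zeta_i\sim\mathcal N_1$ are independent. The coefficients are smooth functions of $(a/b_N,b/b_N,H)$, which tends to $(0,1,H_+)$. Hence $|\lambda_z-\lambda_0|+|\varsigma_z-\varsigma_0|=O(N^{-1/2})$.

Define $\mathbb Q_z$ by keeping the law of $\bar U^i$ and replacing $(\lambda_z,\varsigma_z)$ by $(\lambda_0,\varsigma_0)$. Condition on $(\bar U^i,\zeta_i)$ and use (6.2) and convexity. The squared Hellinger distance for one subject is then $O(b_Nh^{-2}/N)=o(1/N)$. Consequently,
$$d_{\rm TV}(\mathbb P_{z,0},\mathbb Q_z)\to0.\tag{6.6}$$

The likelihood ratio $d\mathbb Q_z/d\mathbb Q_0$ is that of the Gaussian sample $(\bar U^i)$. A second-order expansion of its log-likelihood shows that it satisfies the hypothesis of Theorem A.6, with information $\mathcal I(0,1,H_+)$.

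**Conclusion of the lower bound.** Average (6.4) over $s=\pm1$ and use (6.5) and (6.6). For every finite $\mathcal Z\subset\mathbb R^3$ and every $T>0$, the maximal risk of $\widehat F$ is at least
$$\mu\eta_N\max_{z\in\mathcal Z}\mathbb E_{\mathbb Q_z}\min(|\widehat z-z_1|,T)+\beta_N-o(\beta_N).$$
Apply Theorem A.6 and let $T\to\infty$. This gives
$$\mathcal R^0_N(n,h)\ge(1-o(1))\Big(\mu\eta_N\sqrt{2v_n(H_+)/\pi}+\beta_N\Big).$$
Now insert $\mu\ge(1-\varepsilon)\sqrt L$ and $\beta_N\ge(1-\varepsilon)^2\pi^2Lt^2/(8\Lambda)$, and let $\varepsilon\to0$. Assertion 2 follows.

**The optimal step.** For arbitrary steps $h_N$, put $\kappa_N=h_N\log N/\sqrt N$ and divide the risk by $N^{H_+-1}(\log N)^{1-2H_+}$. Along a subsequence where $\kappa_N\to0$ or $\kappa_N\to\infty$, this ratio tends to infinity by Theorem 1 with $\alpha=\frac14$. Along a subsequence where $\kappa_N\to\kappa\in(0,\infty)$, it tends to $\gamma_+^2(A\kappa^{2H_+-1}+D\kappa^{2H_+-2})$ by assertion 2. This function has the unique minimizer $\kappa=(2-2H_+)D/((2H_+-1)A)$. Its minimum is the constant in assertion 3. ∎

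### 6.7 Proof of Proposition 2

The statistic $\bar\sigma^2=(Nt_1)^{-1}\sum_i(Y^i_{t_1})^2$ has variance $O(1/N)$. Its bias for $\sigma^2$ is $\gamma^2t_1^{2H-1}+t_1\mathbb E\theta_1^2=O(N^{-1/2})$.

The noise in $Y^i_{t_2}/t_2$ has standard deviation $O(N^{-1/2})$. Since $G$ is Lipschitz, Theorem A.3 shows that the empirical distribution function $\bar G$ of these variables satisfies $\mathbb E\|\bar G-G\|_\infty\le CN^{-1/2}$. The estimator $\bar G(\cdot-\bar\sigma^2/2)$ therefore has the stated risk. If $\sigma^2$ is known, use it in place of $\bar\sigma^2$. ∎

## Appendix

**Theorem A.1** (zeros of exponential polynomials; a consequence of Rolle's theorem). Let $\lambda_j$ be distinct real numbers and $q_j$ nonzero real polynomials. Then $\sum_jq_j(x)e^{\lambda_jx}$ has fewer than $\sum_j(1+\deg q_j)$ real zeros.

**Theorem A.2** (Bohr-Favard inequality; see [13]). If $V$ and $V''$ are bounded and the spectrum of $V$ does not meet $(-1,1)$, then $\|V\|_\infty\le\frac{\pi^2}8\|V''\|_\infty$.

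**Theorem A.3** (Dvoretzky-Kiefer-Wolfowitz and Bernstein bounds; see [21]). The empirical distribution function of $N$ i.i.d. variables has expected uniform error at most $C/\sqrt N$. Consider also $q$ averages, each of $N$ centered i.i.d. variables bounded by $Q$ and with variance at most $v$. Their largest absolute value has mean at most
$$C\big(\sqrt{v\log(2q)/N}+Q\log(2q)/N\big).$$

**Theorem A.4** (two-point bound; see [20, Chapter 2]). If the data have law $\mathbb P_j$ when the target is $F_j$, then every estimator satisfies
$$\max_{j=0,1}\mathbb E_j\|\widehat F-F_j\|\ge\tfrac12\|F_0-F_1\|\big(1-d_{\rm TV}(\mathbb P_0,\mathbb P_1)\big).$$
Moreover, $d_{\rm TV}^2\le d_{\rm He}^2\le\mathrm{KL}$. Both $d_{\rm TV}$ and $d_{\rm He}^2$ are jointly convex and subadditive over products.

**Theorem A.5** (Esseen's smoothing inequality; see [12, XVI.3]). Let $G_1,G_2$ have finite means and characteristic functions $g_1^*,g_2^*$. If $G_1$ has a density bounded by $C_0$, then for all $T>0$,
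$$\|G_1-G_2\|_\infty\le\frac1\pi\int_{-T}^T\frac{|g_1^*(\xi)-g_2^*(\xi)|}{|\xi|}\,d\xi+\frac{24C_0}{\pi T}.$$

**Theorem A.6** (Hájek-Le Cam; see [21, Theorem 3.11.5]). Let $\mathcal I$ be positive definite. Suppose that, under $\mathbb Q_{N,0}$, we have $\Delta_N\xrightarrow{d}\mathcal N(0,\mathcal I)$ and
$$\log\frac{d\mathbb Q_{N,z}}{d\mathbb Q_{N,0}}=z^\top\Delta_N-\tfrac12z^\top\mathcal Iz+o_{\mathbb P}(1)\qquad\text{for every }z\in\mathbb R^3.$$
Then, for any statistics $\widehat z_N$ and any $T>0$,
$$\sup_{\mathcal Z\text{ finite}}\ \liminf_{N\to\infty}\ \max_{z\in\mathcal Z}\mathbb E_{\mathbb Q_{N,z}}\min(|\widehat z_N-z_1|,T)\ge\mathbb E\min(|\zeta|,T),\qquad\zeta\sim\mathcal N\big(0,(\mathcal I^{-1})_{11}\big).$$
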